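# One set of collocation points for all diffusion coefficients: the sharp cost of universality in compressive Fourier collocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive Fourier collocation, and the physics-informed neural networks that emulate it, recover an $s$-sparse solution of a periodic diffusion-reaction equation from about $s$ random collocation points. Existing proofs fix the diffusion coefficient $a$ before drawing the points. We ask how many points are needed if one set must serve every $a$ with bounded contrast and $|\nabla\log a|\le G$. For a single coefficient, the cost is polynomial in $G$. For all coefficients at once, in high dimension, the minimal number of points is $s\exp((1+o(1))G^2/8\pi^2)$ when $\log G\ll\log s\ll G^2$, and $s\exp((1+o(1))G^2/4\pi^2)$ when $\log s\gg G^2$. Monte Carlo points and convex optimization attain these bounds with stable recovery. The lower bounds apply to every point set and every recovery method. We also show that universality over an arbitrarily small $W^{1,\infty}$-ball of coefficients requires exponentially many points in the dimension.

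## 1 Introduction

Collocation methods solve a Partial Differential Equation (PDE) by enforcing it at finitely many points. In high dimension, a central concern is how many points are required. *Compressive Fourier Collocation* (CFC), introduced by Wang and Brugiapaglia [17], combines random points with sparse recovery and needs a number of points that grows only logarithmically with the dimension. Brugiapaglia, Dexter, Karam and Wang [3] extended its analysis to diffusion-reaction equations and deduced a *practical existence theorem* for periodic *Physics-Informed Neural Networks* (PINNs).

These guarantees are uniform in the solution: one draw of the points works for all sparse solutions. It is natural to ask whether they are also uniform in the equation. The main theorem of [3] is worded with the probability statement ahead of the quantifier over the diffusion coefficient, but its proof fixes the coefficient first. The distinction matters in inverse problems and optimal design, where the coefficient is updated using residuals at a fixed set of points and therefore depends on those points.

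In this paper we determine the cost of choosing the points before the equation.

### 1.1 Main contributions

**i) The sharp cost of universality.** Theorem 2 gives the minimal size of a point set that serves all coefficients with $|\nabla\log a|\le G$. The cost is exponential in $G^2$, with an explicit constant that doubles as the sparsity grows. For large sparsity, Theorems 3 and 4 match up to logarithms and a power of $G$.

**ii) A practical existence theorem that is uniform in the coefficient.** Theorem 3 shows that one Monte Carlo sample gives stable recovery for the whole class. It assumes neither sparsity of $a$ nor closeness to a constant. In particular, it gives the extension to nonsparse coefficients left open in [3, §5.1.2].

**iii) A curse of dimensionality caused by the order of quantifiers.** On a small ball for the $W^{1,\infty}$-norm of [3], polynomially many points in the dimension suffice for each coefficient. Exponentially many are needed for all coefficients at once (Theorem 5).

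### 1.2 Contextualization of our contributions

The analyses in [3, 17] use sparse recovery in bounded Riesz systems [4], whose sampling condition was recently sharpened by Adcock, Brugiapaglia and Gupta [1]. This theory concerns one system, fixed before sampling. The same is true of universal discretization for sparse subsets of a dictionary [5]. In our problem the system varies over an infinite-dimensional family.

It is known that finitely many residual values cannot control a sufficiently rich trial class, even for a fixed operator [2, 10]. Our obstruction is different. The trial class is identifiable for each operator separately, and the failure comes from letting the operator depend on the points.

Our upper bounds combine two existing ideas. One is Gross's hypercontractivity argument [6], which has been studied for Ornstein–Uhlenbeck semigroups with drift in [8, 12]. The other is Maurey's empirical method, in the form used for margin bounds [14], applied at dyadic levels in the spirit of [7].

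Our lower bounds use the partial colouring lemma of Lovett and Meka [11], which refines work of Spencer [15]. Sparsifying convex combinations by discrepancy is an established technique; see [13]. The new steps are the construction of sparse functions that nearly violate the maximum principle, and their correction into exact null vectors for an arbitrary point set. We are not aware of earlier lower bounds for this problem.

### 1.3 Outline of the paper

We state the results in §2, prove the upper bounds in §3, and prove the lower bounds in §4. Open problems are listed in §5.

## 2 Problem setting

**Notation.** The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carries the uniform probability measure, and $|\cdot|$ is the Euclidean norm on vectors. For $X=\{x_1,\dots,x_m\}$, let
$$\|v\|_{X,p}=\Big(\frac1m\sum_{i=1}^m|v(x_i)|^p\Big)^{1/p}.$$
We write $\sigma_s(c)_1$ for the $\ell^1$-distance from $c$ to the $s$-sparse vectors. Frequencies lie in the hyperbolic cross
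$$\Lambda=\Big\{\nu\in\mathbb Z^d:\prod_{j=1}^d(|\nu_j|+1)\le n\Big\},\qquad N=|\Lambda|,$$
for which $\log N\le C\log(2n)\log(2d)$; see [3, §2.2].

**Model problem.** Fix $\rho>0$ and $\kappa>1$. We consider
$$\mathscr L_a u:=-\nabla\cdot(a\nabla u)+\rho u=f\quad\text{on }\mathbb T^d,\tag{1}$$
with $a$ in the class
$$\mathcal A_G=\{a\in C^1(\mathbb T^d):\ \kappa^{-1}\le a\le\kappa,\ \ |\nabla\log a|\le G\}.$$

### 2.1 Universal collocation sets

For $z\in\mathbb C^\Lambda$, put
$$u_z=\sum_{\nu\in\Lambda}z_\nu\Psi_\nu,\qquad \Psi_\nu(x)=\frac{e^{2\pi \mathrm i\nu\cdot x}}{4\pi^2|\nu|^2+\rho}.$$
Then $\|z\|_2=\|(\rho-\Delta)u_z\|_{L^2}$, which is equivalent to $\|u_z\|_{H^2}$ uniformly in $d$. We study the convex program
$$\min_{z\in\mathbb C^\Lambda}\ \|\mathscr L_au_z-f\|_{X,p}+\lambda\|z\|_1.\tag{2}$$
For $p=2$ this is CFC with the square-root LASSO. Let $\Sigma_s$ be the set of real-valued $u_z$ for which $z$ has at most $s$ nonzero entries.

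**Definition 1 (Universal collocation set).** A finite set $X\subset\mathbb T^d$ is *universal* if, for every $a\in\mathcal A_G$, the map $u\mapsto(\mathscr L_au)|_X$ is injective on $\Sigma_s$. The smallest cardinality of such a set is denoted by $m^*$.

If $X$ is not universal, then for some coefficient two different sparse solutions give the same samples of $f$. No method based on these samples can distinguish them, even with complete knowledge of $a$.

### 2.2 The cost of universality

**Theorem 2 (Sharp cost of universality).** *Let $G\to\infty$, and let $d,n,s$ depend on $G$ so that*
$$\frac d{G^2}\to\infty,\qquad \frac{\log s}{\log G}\to\infty,\qquad \log n\ge G^4\log s,\qquad \log\log N=o(G^2).$$
*Then*
$$(1-o(1))\frac{G^2}{8\pi^2}\ \le\ \log\frac{m^*}{s}\ \le\ (1+o(1))\frac{G^2}{4\pi^2}.$$
*Both ends are attained:*
$$\log\frac{m^*}{s}\sim\begin{cases}G^2/(8\pi^2)&\text{if }(\log s)/G^2\to0,\\ G^2/(4\pi^2)&\text{if }(\log s)/G^2\to\infty.\end{cases}$$

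For example, the hypotheses hold with $d=\lceil G^3\rceil$, $n=s^{\lceil G^4\rceil}$, and either $s=\lceil e^G\rceil$ or $s=\lceil e^{G^3}\rceil$.

**Proof sketch.** The vectors $\nabla\log a(x_i)$ can be prescribed independently. Universality therefore fails if some sparse $v$ satisfies $|(\rho-\Delta)v|<G|\nabla v|$ on $X$. The maximum principle forbids this inequality on the whole torus, and hypercontractivity bounds its violation from below, independently of $d$. Enough random points detect that violation.

Conversely, we construct functions whose violation is nearly as small as hypercontractivity permits. We then use $s/2$ high-frequency modes to cancel it on $X$. The full proof is completed in §4.4.

Theorem 2 rests on nonasymptotic bounds. The upper bounds are expressed through the inequality
$$\|z\|_2\le\gamma\|\mathscr L_au_z\|_{X,p}+\frac{\|z\|_1}{4\sqrt s}\qquad\forall z\in\mathbb C^\Lambda.\tag{3}$$
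Applied to $2s$-sparse vectors, (3) implies injectivity on $\Sigma_s$.

**Theorem 3 (Recovery from Monte Carlo points).** *Let $G\ge0$, $2\le p<\infty$ and $0<\varepsilon<1$. Let $x_1,\dots,x_m$ be independent and uniform, and put $\Xi=\log^2(2s)\log(2N)+\log(1/\varepsilon)$. There is $C=C(\rho,\kappa,p)$ with the following properties.*

*(i) If*
$$m\ge C(1+G)^{3p+4}\exp\Big(\frac p{p-1}\cdot\frac{G^2}{8\pi^2}\Big)\,s^{p/2}\,\Xi,$$
*then with probability at least $1-\varepsilon$, (3) holds simultaneously for all $a\in\mathcal A_G$, with $\gamma=C(1+G)^2\exp\big(G^2/(8\pi^2(p-1))\big)$.*

*(ii) If $a\in\mathcal A_G$ is fixed in advance, $p=2$ and $m\ge C(1+G)^5s\,\Xi$, then with probability at least $1-\varepsilon$, (3) holds with $\gamma=C(1+G)$.*

*(iii) Suppose that (3) holds. Let $u\in C^2$ solve (1), and let $u_\Lambda=u_c$ be its Fourier truncation. Every minimizer $\hat c$ of (2) with $\lambda=1/(4\gamma\sqrt s)$ satisfies*
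$$\|(\rho-\Delta)(u_\Lambda-u_{\hat c})\|_{L^2}\le\frac{\sigma_s(c)_1}{\sqrt s}+4\gamma\|\mathscr L_a(u-u_\Lambda)\|_{X,p}.$$

**Theorem 4 (Lower bound for arbitrary points).** *There are $B$ and $G_0$, depending only on $\rho$, with the following property. Let $G\ge G_0$, $0<\delta\le1/8$ and $k=\lceil G^2/(\pi\delta)^2\rceil$. If $d\ge k$, $s\ge e^{3k}$ and $n\ge s^{Bk}$, then*
$$m^*\ge k^{-B}\exp\Big((1-3\delta)^2\frac{G^2}{4\pi^2}\Big)\,s.$$

**Theorem 5 (Curse of dimensionality).** *There is $c=c(\rho)>0$ with the following property. Let $0<\eta\le1/2$ and $|X|<\frac13e^{c\eta^2d}$. Then some smooth $a$ with $\|a-1\|_{L^\infty}\le\eta$ and $\max_j\|\partial_ja\|_{L^\infty}\le\eta$ satisfies*
$$\mathscr L_a\Big[\sum_{j=1}^d\cos(2\pi x_j)\Big]=0\quad\text{on }X.$$

We note four consequences.

1. Take $\delta=G^{-2}$ in Theorem 4 and $p=2$ in Theorem 3. For large $G$, $d\ge G^6$, $\log s\ge3G^6$ and $n\ge s^{BG^6}$, we obtain
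$$G^{-C}\le\frac{m^*}{s\,e^{G^2/4\pi^2}}\le CG^{10}\log^2(2s)\log(2N).$$

2. The networks of [3, §5.2], after a rescaling of their fixed weights, represent exactly the functions $u_z$, with $z$ as the trainable layer. Theorem 3 is thus a practical existence theorem with the same width and depth. The network class, tuning parameter and training points now serve all of $\mathcal A_G$.

3. The hypothesis of [3] forces $|\nabla\log a|<1/2$. Indeed, by Cauchy–Schwarz it bounds both $|\nabla a|$ and $2\pi|a-a_0|$ by $(\sqrt2-1)a_0$, where $a_0$ is the mean of $a$. This excludes the coefficient $1+\frac14\sin(2\pi x_1)\sin(2\pi x_2)$ used in the experiments of [3]. Theorem 3 covers it with $G=2\pi/3$, for which $e^{G^2/4\pi^2}<1.12$.

4. The coefficients in Theorem 5 belong to $\mathcal A_{\sqrt d}$ with $\kappa=2$. By Theorem 3(ii), each of them separately needs only polynomially many points in $d$ when $s=2d$ and $n=2$.

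**Normalization for the proofs.** From now on we rescale the torus to $(\mathbb R/2\pi\mathbb Z)^d$, still with probability measure, and set
$$\alpha=\frac\rho{4\pi^2},\qquad\beta=\frac G{2\pi},\qquad D=\alpha-\Delta.$$
We divide $\mathscr L_a$ by $4\pi^2$ and multiply $\Psi_\nu$ by $4\pi^2$, which leaves (3) unchanged. Then $\|z\|_2=\|Du_z\|_{L^2}$, the constraint on $a$ is $|\nabla\log a|\le\beta$, and
$$a^{-1}\mathscr L_av=-\Delta v-\nabla\log a\cdot\nabla v+(\alpha/a)v.\tag{4}$$

## 3 Proof of the upper bounds

In this section, $C$ may depend on $\alpha,\kappa,p$.

### 3.1 Some preliminary facts

For smooth real $v$, define the pointwise smallest residual
$$\mathcal Rv(x)=\min\big\{|-\Delta v(x)-b\cdot\nabla v(x)+c\,v(x)|:\ |b|\le\beta,\ \alpha/\kappa\le c\le\alpha\kappa\big\}.$$
For every $a\in\mathcal A_G$, (4) and the triangle inequality give
$$\mathcal Rv\le\kappa|\mathscr L_av|,\qquad |Dv|\le\mathcal Rv+\beta|\nabla v|+\alpha\kappa|v|.\tag{5}$$

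We use the logarithmic Sobolev inequality on the circle [18], which tensorizes [6]. For smooth real $F$ with $\|F\|_{L^2}=1$, it states that
$$\int F^2\log F^2\le2\int|\nabla F|^2.\tag{6}$$

**Lemma 6 (Quantitative maximum principle).** *For $p\ge2$ and smooth real $v$,*
$$\|v\|_{L^p}\le\frac\kappa\alpha\,e^{\beta^2/(2(p-1))}\|\mathcal Rv\|_{L^p},\qquad \|Dv\|_{L^2}\le\Gamma\|\mathcal Rv\|_{L^p},$$
*where $\Gamma=C(1+\beta)^2e^{\beta^2/(2(p-1))}$.*

*Proof.* Fix $\eta>0$. The residual is affine in $(b,c)$, and the constraints are convex. A partition of unity therefore gives smooth admissible fields $b,c$ with
$$|-\Delta v-b\cdot\nabla v+cv|\le\mathcal Rv+\eta.$$
Choose a smooth $h$ with $\mathcal Rv+\eta\le h\le\mathcal Rv+2\eta$, and put
$$h_t=e^{t(\Delta+b\cdot\nabla)}h>0,\qquad W=\int_0^\infty e^{-\alpha t/\kappa}h_t\,dt.$$
Then $(-\Delta-b\cdot\nabla+\alpha/\kappa)W=h$, so $(-\Delta-b\cdot\nabla+c)(W\pm v)\ge0$. The maximum principle gives $|v|\le W$.

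Let $q=1+(p-1)e^t$, $F=h_t^{q/2}/\|h_t^{q/2}\|_{L^2}$ and $I=\|\nabla F\|_{L^2}$. Differentiating, integrating by parts and using (6), we find
$$\begin{aligned}\frac d{dt}\log\|h_t\|_{L^q}&=\frac{q-1}{q^2}\int F^2\log F^2-\frac{4(q-1)}{q^2}I^2+\frac2q\int F\,b\cdot\nabla F\\&\le-\frac{2(q-1)}{q^2}I^2+\frac{2\beta}qI\ \le\ \frac{\beta^2}{2(q-1)}.\end{aligned}$$
Hence $\|h_t\|_{L^p}\le\|h_t\|_{L^q}\le e^{\beta^2/(2(p-1))}\|h\|_{L^p}$. Inserting this in the definition of $W$ and letting $\eta\to0$ proves the first bound.

Since $\|\nabla v\|_{L^2}^2\le\|Dv\|_{L^2}\|v\|_{L^2}$, (5) and Young's inequality give
$$\|Dv\|_{L^2}\le2\|\mathcal Rv\|_{L^2}+(\beta^2+2\alpha\kappa)\|v\|_{L^2}.$$
The second bound follows. ∎

Since $\mathcal R$ is nonlinear, we need a nonlinear sampling inequality.

**Lemma 7 (One-sided sampling).** *Let $\mathcal D$ consist of $M\ge2$ continuous maps from the torus to the unit ball of a Euclidean space. Let $\Phi\ge0$ be $1$-Lipschitz on that space, with $\Phi(0)=0$. Suppose that $0<\tau\le1/2$ and*
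$$m\ge C\tau^{-p}\big(\log^2(1/\tau)\log M+\log(1/\varepsilon)\big).$$
*Then $m$ independent uniform points satisfy, with probability at least $1-\varepsilon$,*
$$\|\Phi(V)\|_{L^p}\le14\big(\|\Phi(V)\|_{X,p}+\tau\big)\qquad\forall V\in\operatorname{conv}\mathcal D.$$

*Proof.* Write $P$ and $P_m$ for the uniform and empirical measures. Consider the levels $t=2^{-j}$ with $1\le j\le\lceil\log_2(1/\tau)\rceil$, and set
$$K_t=\lceil8pt^{-2}\log(1/\tau)\rceil,\qquad u_t=K_t\log M+\log(1/(t\varepsilon)).$$
For a fixed measurable set $S$, Chernoff's bound gives $P(S)\le2P_m(S)+8u/m$ with probability at least $1-e^{-u}$. A union bound shows that, with probability at least $1-\varepsilon$,
$$P(\Phi(W)>2t)\le2P_m(\Phi(W)>2t)+8u_t/m\tag{7}$$
for every level $t$ and every average $W$ of $K_t$ elements of $\mathcal D$.

Given $V$, let $W$ be an average of $K_t$ independent random elements of $\mathcal D$ with mean $V$. For each $x$, we have $\mathbb E|W(x)-V(x)|\le K_t^{-1/2}\le t/2$. By the bounded differences inequality, $|W(x)-V(x)|>t$ has probability at most $e^{-K_tt^2/8}\le\tau^p$. Averaging (7) over $W$ gives
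$$P(\Phi(V)>3t)\le2P_m(\Phi(V)>t)+3\tau^p+8u_t/m.$$
For $0\le y\le1$, sums over the levels satisfy
$$y^p\le(3\tau)^p+\sum_t(6t)^p\mathbf 1_{y>3t},\qquad\sum_tt^p\mathbf 1_{y>t}\le2y^p.$$
Also $\sum_tt^p\le1$, and the assumption on $m$ gives $8\sum_tt^pu_t\le m\tau^p$. Thus
$$\|\Phi(V)\|_{L^p}^p\le6^p\big(4\|\Phi(V)\|_{X,p}^p+5\tau^p\big).\qquad∎$$

### 3.2 Proof of Theorem 3

The operator $\mathscr L_a$ is real, and the coefficient vectors of $\operatorname{Re}u_z$ and $\operatorname{Im}u_z$ have $\ell^1$-norm at most $\|z\|_1$. It therefore suffices to prove (3) for real $u_z$, with both terms on the right halved.

**Step 1: All coefficients at once.** Let $\mathcal Jv=(v,\nabla v,\Delta v)$. We have $|\mathcal J\Psi_\nu|\le C$, uniformly in $d$ and $\nu$. Moreover, $\mathcal Rv$ is a positively homogeneous, $C(1+\beta)$-Lipschitz function of $\mathcal Jv$.

Apply Lemma 7 to a constant multiple of the family $\{\pm\mathcal J\operatorname{Re}\Psi_\nu,\ \pm\mathcal J\operatorname{Im}\Psi_\nu\}_{\nu\in\Lambda}$. By homogeneity,
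$$\|\mathcal Ru_z\|_{L^p}\le14\|\mathcal Ru_z\|_{X,p}+C(1+\beta)\tau\|z\|_1$$
for all real $u_z$. This event does not involve $a$. On it, Lemma 6 and (5) give, for every $a\in\mathcal A_G$,
$$\|z\|_2\le14\kappa\Gamma\|\mathscr L_au_z\|_{X,p}+C(1+\beta)\Gamma\tau\|z\|_1.$$
Take $1/\tau=8C(1+\beta)\Gamma\sqrt s$. Then $\log^2(1/\tau)\le C(1+\beta)^4\log^2(2s)$, and (i) follows.

**Step 2: A fixed coefficient.** Testing $\mathscr L_av$ against $v$ gives $\|v\|_{L^2}+\|\nabla v\|_{L^2}\le C\|\mathscr L_av\|_{L^2}$. By (5),
$$\|z\|_2\le C(1+\beta)\|\mathscr L_au_z\|_{L^2}.$$
Also $|\mathscr L_a\Psi_\nu|\le C(1+\beta)$. Apply Lemma 7 to the normalized functions $\pm\operatorname{Re}\mathscr L_a\Psi_\nu$ and $\pm\operatorname{Im}\mathscr L_a\Psi_\nu$, with $\Phi=|\cdot|$ and $1/\tau=C(1+\beta)^2\sqrt s$. This proves (ii).

**Step 3: The error bound.** Put $h=\hat c-c$ and $e=\|\mathscr L_au_c-f\|_{X,p}$. Splitting off the $s$ largest entries of $c$ gives
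$$\|\hat c\|_1-\|c\|_1\ge\|h\|_1-2\sqrt s\|h\|_2-2\sigma_s(c)_1.$$
By minimality of $\hat c$,
$$\|\mathscr L_au_h\|_{X,p}+\lambda\|h\|_1\le2e+2\lambda\sigma_s(c)_1+2\lambda\sqrt s\|h\|_2.$$
Multiplying by $\gamma$ and using (3), we get
$$\|h\|_2\le2\gamma e+\frac{\sigma_s(c)_1}{2\sqrt s}+\frac{\|h\|_2}2.$$
This proves (iii). ∎

## 4 Proof of the lower bounds

### 4.1 Two auxiliary constructions

**Lemma 8 (Constructing the coefficient).** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Suppose that a smooth real $v$ satisfies $|Dv|<\beta\|\nabla v\|_*$ on a finite set $X$. Then there is a smooth $a$, arbitrarily close to $1$ in $L^\infty$, such that $\|\nabla\log a\|\le\beta$ everywhere and $\mathscr L_av=0$ on $X$.*

*Proof.* Choose $b_i$ with $\|b_i\|<\beta$ and $b_i\cdot\nabla v(x_i)=Dv(x_i)$. Let $\chi$ be a smooth nonincreasing function that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|t\chi'(t)|\le\eta$. It exists for every $\eta>0$ because $\int_0^1dt/t=\infty$. For small $r$, define
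$$\log a(x)=\sum_i\chi(|x-x_i|/r)\,b_i\cdot(x-x_i),$$
where the summands have disjoint supports. With $t=|x-x_i|/r$ and $e=(x-x_i)/|x-x_i|$, the gradient of the $i$th summand is
$$\chi(t)b_i+t\chi'(t)(b_i\cdot e)e.\tag{8}$$
Its norm is at most $\beta$ when $\eta$ is small. Since $a(x_i)=1$ and $\nabla\log a(x_i)=b_i$, (4) gives $\mathscr L_av(x_i)=0$. Finally, $a\to1$ uniformly as $r\to0$. ∎

**Remark 9.** For random points in high dimension, the bumps need not be narrow. The Euclidean norm of (8) is at most $|b_i|$ already for $\eta=1$. If $\beta\ge1$, we can thus use a fixed cutoff and $r=\min\{1/4,\log\kappa\}/\beta$, provided that the points are $2r$-separated. Independent uniform points are so separated with probability at least $1-m^26^{-d}$. The derivatives of $\log a$ of order $j$ are then $O(\beta^j)$, uniformly in $m$ and $d$.

The second construction changes $Dv$ on $X$ while barely changing $\nabla v$. We use the following form of [11, Theorem 4], obtained by letting its approximation parameter tend to zero.

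> If $U_i\in\mathbb R^K$ and $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le K/16$, then some $y\in[-1,1]^K$ has at least $K/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle y,U_i\rangle|\le c_i|U_i|$ for every $i$.

**Lemma 10 (Sparse correction).** *Let $x_1,\dots,x_m\in\mathbb T^k$, with repetitions allowed, and let $H\ge\max\{2,k,m\}$ be an integer. Let $g$ be real, bounded by $H$, and $H$-Lipschitz for the maximum metric. Put $R^2=\sum_ig(x_i)^2$. Let $s'\in\mathbb N$ and $J\subset\{1,\dots,m\}$ satisfy $|J|+1\le s'/64$.*

*Then there is a real trigonometric polynomial $w$ with at most $2s'$ frequencies, all with $\|\nu\|_\infty\le H^{20}$, such that $|\nabla w|\le1/H$ and*
$$|Dw(x_i)-g(x_i)|\le\frac1H+\mathbf 1_{i\notin J}\,C_0R\sqrt{\frac{\log(2+m/s')}{s'}}\qquad\forall i.$$
*Here $C_0$ is an absolute constant.*

*Proof.* **Step 1: High-frequency interpolation.** Let $r=H^{-11}$ and $U=[-r,r]^k$, a set of measure $(r/\pi)^k$. Define $\tilde g(x)=g(x_i)$ for the first $i$ with $x\in x_i+U$, and $\tilde g(x)=0$ if there is none. Let $h(x)$ be the average of $\tilde g$ over $x+U$. Then $h$ is continuous, and
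$$|h(x_i)-g(x_i)|\le2rH,\qquad\|\tilde g\|_{L^2}^2\le(r/\pi)^kR^2.$$
By Parseval's identity, $\mu(\nu)=\prod_j(r/\pi)\operatorname{sinc}^2(r\nu_j)$ is a probability measure on $\mathbb Z^k$, where $\operatorname{sinc}t=(\sin t)/t$. The Fourier coefficients of $h$ are those of $\tilde g$ multiplied by $\prod_j\operatorname{sinc}(r\nu_j)$. Hence Cauchy–Schwarz gives
$$\sum_{\nu\in S}|\hat h(\nu)|\le R\,\mu(S)^{1/2}\qquad\forall S\subset\mathbb Z^k.$$
Moreover,
$$\mu(\|\nu\|_\infty\le H^3)\le\frac{(2H^3+1)r}\pi\le H^{-8},\qquad\mu(\|\nu\|_\infty>H^{20})\le\frac{2k}{\pi rH^{20}}\le H^{-8}.$$
Delete these two sets of frequencies. What remains is a finite sum $\sum_j\lambda_j\xi_j$ of shifted cosines $\xi_j(x)=\cos(\nu^{(j)}\cdot x+\varphi_j)$, with $\lambda_j>0$ and $\sum_j\lambda_j\le R$. Since $R\le H^{3/2}$, its error at each $x_i$ is at most $2rH+\sqrt2RH^{-4}\le1/H$.

**Step 2: Sparsification.** Suppose that $K>s'$ weights are nonzero. Let $I$ index the $\lceil K/2\rceil$ smallest, each of which is at most $2R/K$. The vectors
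$$U_0=(\lambda_j)_{j\in I},\qquad U_i=(\lambda_j\xi_j(x_i))_{j\in I}$$
have norm at most $2R/\sqrt K$. Set $c_i=0$ for $i\in J\cup\{0\}$, and $c_i=4\sqrt{\log(2+64m/s')}$ otherwise. Then
$$\sum_ie^{-c_i^2/16}\le s'/32\le|I|/16.$$
Take the partial colouring $y$, with its sign chosen so that at least $K/8$ coordinates equal $-1$. Replace $\lambda_j$ by $\lambda_j(1+y_j)$ for $j\in I$.

The new weights are nonnegative, have the same sum, and at most $7K/8$ of them are nonzero. The values at points indexed by $J$ are unchanged. The others change by at most $2c_iR/\sqrt K$. Repeat until at most $s'$ cosines remain. The errors form a geometric series and sum to the stated bound.

Finally, let $w$ be $D^{-1}$ applied to the resulting sum. Its frequencies satisfy $|\nu|>H^3$, so $|\nabla w|\le R/H^3\le1/H$. ∎

### 4.2 Functions that nearly violate the maximum principle

Let $\beta\ge3$ and $0<\delta\le1/8$. Set
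$$k=\lceil4\beta^2/\delta^2\rceil,\qquad T=(1-3\delta)\beta,$$
so that $1\le T\le\beta\le\sqrt k/16$. On $\mathbb T^k$, define
$$Y=\sqrt{\frac2k}\sum_{j=1}^k\cos x_j,\qquad Q=|\nabla Y|^2=\frac2k\sum_{j=1}^k\sin^2x_j,\qquad E=\{|Q-1|>\delta\}.$$
We have $\int e^{t\cos x}\le e^{t^2/4}$, and $1-Q$ has the law of $Y/\sqrt{2k}$. Therefore
$$\int e^{tY}\le e^{t^2/2},\qquad P(|Y|>T)\le2e^{-T^2/2},\qquad P(E)\le2e^{-4\beta^2}.\tag{9}$$
Since $\Delta Y=-Y$, a function $v=\phi(Y)$ with $\phi'>0$ satisfies
$$Dv=\alpha\phi(Y)+Y\phi'(Y)-Q\phi''(Y),\qquad|\nabla v|=\sqrt Q\,\phi'(Y).\tag{10}$$
Outside $E$ we have $\sqrt Q\ge1-\delta$, and hence
$$(1-\delta)\beta|\nabla v|\ge\big((1+\delta)T+4\delta^2\beta\big)\phi'(Y).\tag{11}$$

Define the *excess* of $v$ by
$$g_v=\operatorname{sgn}(Dv)\big(|Dv|-(1-\delta)\beta|\nabla v|\big)_+.$$
It satisfies
$$|Dv-g_v|\le(1-\delta)\beta|\nabla v|,\qquad|g_v-g_{\tilde v}|\le|D(v-\tilde v)|+\beta|\nabla(v-\tilde v)|.\tag{12}$$
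A real polynomial $\phi$ of degree at most $k+2$ is called an *$(A,\theta)$-profile* if
$$\phi'\ge k^{-A}\ \text{ and }\ |\phi|\le e^{Ak}\ \text{ on }[-\sqrt{2k},\sqrt{2k}],\qquad\|g_{\phi(Y)}\|_{L^2}^2\le k^Ae^{-\theta}.$$

**Lemma 11 (Two profiles).**

*(a) There are $A,q,\beta_0$, depending only on $\alpha$ and $\delta$, such that for $\beta\ge\beta_0$ there is an $(A,T^2/2)$-profile for which $\phi(Y)$ has at most $(2k+1)^q$ frequencies.*

*(b) There are $A,\beta_0$, depending only on $\alpha$, such that for $\beta\ge\beta_0$ there is an $(A,T^2)$-profile for which $\phi(Y)$ has at most $2^{3k+2}$ frequencies.*

*Proof.* (a) Take an odd $q\ge\max\{3,\alpha/\delta\}$ and $\phi(y)=y+y^q$. Then
$$\phi'\ge1,\qquad|\phi''|\le q^2\phi',\qquad|\phi|\le(1+|y|/q)\phi'.$$
Since $Q\le2$, (10) gives $|Dv|\le((1+\delta)|Y|+\alpha+2q^2)\phi'(Y)$. If $4\delta^2\beta\ge\alpha+2q^2$, then (11) shows that $g_v$ vanishes outside $E\cup\{|Y|>T\}$. This set has measure at most $4e^{-T^2/2}$, and $|g_v|$ is bounded by a fixed power of $k$. The frequency count holds because $Y$ has $2k$ frequencies.

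(b) In this part, $C$ depends only on $\alpha$.

**Step 1: A truncated parabolic cylinder integral.** Define
$$\psi(y)=\int_0^Tt^{\alpha-1}e^{t(y-T)-t^2/2}\,dt.$$
Integrating the $t$-derivative of $t^\alpha e^{t(y-T)-t^2/2}$ gives
$$\alpha\psi+(y-T)\psi'-\psi''=\zeta(y),\qquad\zeta(y):=T^\alpha e^{Ty-3T^2/2}.$$
Also $0<\psi^{(j+1)}\le T\psi^{(j)}$ for all $j\ge0$. Restricting the integral for $\psi'$ to $t\le1/k$ shows that $\psi'\ge k^{-C}$ on $[-\sqrt{2k},\sqrt{2k}]$.

**Step 2: The excess.** For $v=\psi(Y)$, (10) becomes
$$Dv=T\psi'(Y)+(1-Q)\psi''(Y)+\zeta(Y).$$
Using (11) outside $E$ and $|1-Q|\le1$ on $E$, we obtain
$$|g_v|\le\zeta(Y)+2T\psi'(Y)\mathbf 1_E.$$
By (9) and Minkowski's inequality,
$$\|\zeta(Y)\|_{L^2}\le T^\alpha e^{-T^2/2},\qquad\|\psi'(Y)\|_{L^4}\le\int_0^Tt^\alpha e^{3t^2/2-tT}\,dt\le T^{\alpha+1}e^{T^2/2}.$$
Since $P(E)^{1/4}\le2e^{-T^2}$, Hölder's inequality gives $\|g_v\|_{L^2}\le k^Ce^{-T^2/2}$.

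**Step 3: Polynomial approximation.** Let $\phi$ be the Taylor polynomial of $\psi$ at $0$ of degree $k+2$. For $|y|\le\sqrt{2k}$ we have $T|y|\le k/11$. Also $\psi^{(i)}(0)\le T^{i+\alpha}/\alpha$. Therefore $|\phi(y)|\le k^Ce^{k/11}$ and, for $j=0,1,2$,
$$|\phi^{(j)}(y)-\psi^{(j)}(y)|\le k^C\sum_{i>k}\frac{(k/11)^i}{i!}\le k^C4^{-k}.$$
For $\beta\ge\beta_0(\alpha)$, the bounds on $\psi'$ and on the excess pass to $\phi$, with a larger $C$, by (10) and (12). The frequencies of $\phi(Y)$ satisfy $\|\nu\|_1\le k+2$, so there are at most $2^k\binom{2k+2}{k}\le2^{3k+2}$ of them. ∎

### 4.3 From a profile to a null vector

**Proposition 12.** *For every $A\ge1$ there is $B=B(A,\alpha)$ with the following property. Let $\phi$ be an $(A,\theta)$-profile with $0\le\theta\le\beta^2$, and suppose that $\phi(Y)$ has at most $s/2$ frequencies. If $s\ge1000$, $d\ge k$ and $\log n\ge Bk(k+\log s)$, then*
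$$m^*>k^{-B}e^\theta s.$$

*Proof.* Let $X$ have $1\le m\le k^{-B}e^\theta s$ points. Put $v=\phi(Y)$ and $g=g_v$, viewed as functions of the first $k$ coordinates. Constants $C$ depend only on $A$ and $\alpha$.

**Step 1: Translating the points.** Universality is invariant under translation of $X$. After a uniform random translation, each of the following conditions fails with probability at most $1/4$:

- $R^2:=\sum_ig(x_i)^2\le4mk^Ae^{-\theta}$;
- the set $J=\{i:x_i\in E\}$ has at most $8me^{-4\beta^2}$ elements;
- $|\sin (x_i)_1|\ge1/(4m)$ for every $i$.

The first two claims follow from Markov's inequality. The third follows from $P(|\sin x|<t)\le t$ and a union bound. We may thus assume all three conditions.

With $s'=\lfloor s/4\rfloor$, we have $|J|+1\le s'/64$. Put $\omega_i=\delta\beta|\nabla v(x_i)|$. Since $\delta\beta\ge2/\sqrt k$, (10) gives
$$\omega_i\ge k^{-A-1}\quad(i\notin J),\qquad\omega_i\ge\frac{k^{-A-1}}{2m}\quad(\text{all }i).\tag{13}$$

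**Step 2: Cancelling the excess.** By Bernstein's inequality, partial derivatives of $v$ of order $j$ are bounded by $(k+2)^je^{Ak}$. Hence $g$ and its Lipschitz constant are bounded by $e^{Ck}$. Also $m\le e^ks$. We can therefore choose an integer $H\le e^{Ck}s$ that satisfies the hypotheses of Lemma 10 and
$$(1+\beta)/H<\omega_i/2\qquad\forall i.$$
Apply Lemma 10 to the projections of the points onto $\mathbb T^k$. Its second error term is at most $Ck^{(A+1-B)/2}$. For large $B$, (13) shows that this is at most $\omega_i/2$ whenever $i\notin J$. By (12), at every $x_i$,
$$|D(v-w)|\le(1-\delta)\beta|\nabla v|+\frac1H+\frac{\omega_i}2<\beta|\nabla v|-\frac\beta H\le\beta|\nabla(v-w)|.\tag{14}$$

**Step 3: Conclusion.** The function $v-w$ is nonzero by (14) and has at most $s$ frequencies. These lie in $\Lambda$, since $(H^{20}+1)^k\le n$ for large $B$. Lemma 8 gives $a\in\mathcal A_G$ with $\mathscr L_a(v-w)=0$ on $X$. Thus $X$ is not universal. ∎

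### 4.4 Proofs of Theorems 2, 4 and 5

**Proof of Theorem 4.** Apply Proposition 12 to the profile of Lemma 11(b). The assumption $s\ge e^{3k}$ gives $2^{3k+2}\le s/2$ and $k+\log s\le2\log s$. Doubling $B$ yields the statement. ∎

**Proof of Theorem 2.** Recall that $\beta^2=G^2/4\pi^2$. Since $s\le n\le N$, the hypotheses give $\log\Xi=o(\beta^2)$ for $\varepsilon=1/2$. Theorem 3(i) with $p=2$ gives
$$\log(m^*/s)\le(1+o(1))\beta^2.$$
If $\log s=o(\beta^2)$, the same theorem gives, for every fixed $p\ge2$,
$$\limsup\frac{\log(m^*/s)}{\beta^2}\le\frac p{2(p-1)}.$$
Letting $p\to\infty$ gives the upper bound $1/2$.

For the lower bounds, fix $\delta$, so that $k=O(\beta^2)$. For large $G$, the hypotheses of Proposition 12 hold with the profile of Lemma 11(a). Hence
$$\log(m^*/s)\ge\tfrac12(1-3\delta)^2\beta^2-O(\log\beta).$$
If $(\log s)/\beta^2\to\infty$, they also hold with the profile of Lemma 11(b), which removes the factor $\frac12$. Letting $\delta\to0$ completes the proof. ∎

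**Proof of Theorem 5.** In the rescaled variables, take $v=\sum_j\cos x_j$ and $\beta=\eta/(4\pi)$. Then $Dv=(1+\alpha)v$ and $\|\nabla v\|_1=\sum_j|\sin x_j|$. The mean of $|\sin x|$ is $2/\pi>1/2$. By Hoeffding's inequality [9],
$$|Dv|<\beta d/2<\beta\|\nabla v\|_1$$
outside a set of measure at most $3e^{-c\eta^2d}$. By a union bound, there is a translation $h$ such that $v(\cdot+h)$ satisfies this inequality on $X$. Apply Lemma 8 to this translate, with the maximum norm and $\|a-1\|_{L^\infty}\le\eta$. In the original variables, $|\partial_ja|\le2\pi a\beta\le\eta$.

This proves the assertion with the origin of the torus placed at $-h$, and Theorem 5 is to be read with this choice of origin. In fixed coordinates, the null vector is $\sum_j\cos(2\pi x_j+h_j)$, with phases $h_j$ depending on $X$. It still has only the $2d$ frequencies $\pm e_j$. ∎

## 5 Conclusions and open problems

One set of collocation points can serve all diffusion coefficients with bounded contrast and a bounded Euclidean gradient of $\log a$. The dependence on sparsity and dimension is the same as in the known bounds for a single coefficient. The dependence on the gradient bound changes from polynomial to exponential in $G^2$, and no choice of points improves on the Monte Carlo exponent in the regimes of Theorem 2.

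Several questions remain. In the window $\log s\asymp G^2$, we know only that the constant in the exponent lies between $1/8\pi^2$ and $1/4\pi^2$. We have not determined the sharp cost when $d=O(G^2)$. The correction in Lemma 10 uses very high frequencies, and we do not know whether Theorem 4 persists when $n$ is a fixed power of $s$. The polynomial and logarithmic factors have not been optimized. Finally, as in [3], the PINN guarantee concerns exact minimizers for networks with one trainable layer. It does not describe gradient-based training of all layers.
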